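# HOW WRONG MAY THE CENSORING MODEL BE? A SHARP THRESHOLD FOR SAFELY EXPLOITING FINITE-STATE OPPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An opponent's hidden play is revealed only at showdown, and the opponent influences which hands are shown. Reweighting by a nominal censoring model removes this selection only if the model is exact. This paper determines how exact it must be when the game is too large to enumerate. A hand has $H$ rounds, with boundedly many actions and replies per round. The opponent's play is Markov in polynomially many hidden states, and a showdown reveals the whole hidden path. The probability of a showdown is an unknown function of that path, within relative error $\eta$ of a nominal value bounded away from zero. At any fixed accuracy of at most $1/2$ and any fixed exploitability budget, a near-optimal safe response can be learned in all such games from polynomially many hands **if and only if** $\eta=O(\sqrt{\log H/H})$. Above this threshold, for a positive budget and $\eta\le c/\log^2H$, the worst-case number of hands is $\exp(\widetilde\Theta(\eta\sqrt H))$. The threshold persists when every payoff is observed and is unaffected by the decision to show. The main tool is a rigidity lemma: a machine with few states has small sets of transitions on which censoring can conceal only a small total bias. All bounds count hands, not computation.

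## 1 INTRODUCTION

A player who studies an unfamiliar opponent gets two kinds of evidence. The public record and the payoff arrive after every hand. The hidden part of the play arrives only when the hand is shown, and those hands are selected. Anonymous (2026) proves that the selection does not obstruct the identification of values: a probe with full support identifies the value of every deployment. That argument assigns a weight to each terminal cell, and a long hand has exponentially many cells.

In a large game the agent must generalize, for example by modeling the opponent as a small machine. Showdowns then become essential. Without hidden-state labels, learning to control such a machine can take exponentially many episodes (Krishnamurthy et al., 2016). With a label after every episode, polynomially many suffice (Lee et al., 2023). Inverse-propensity weighting reduces censored labels to the second case when the propensities are known. However, the propensities belong to the opponent's strategy, so the agent has only a nominal model of them.

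This paper asks how much error that model can tolerate. A relative error $\eta$ changes the reweighted law of any one probe by at most $\eta$, which suggests that a small constant error is harmless. In fact the tolerable error vanishes with the length of the hand. Censoring can conceal a few slightly biased moves in every hand the agent is likely to try, while the best response collects thousands of them.

Three results give the answer for polynomially many states, bounded action and reply sets, nominal propensities bounded away from zero, and fixed accuracy at most $1/2$.

- **We construct** games in which an error $\eta\ge C\sqrt{\log H/H}$ forces $\exp(\Omega(\eta\sqrt{H\log H}))$ hands. This applies even if every hidden path is shown with probability at least $0.99$ (Theorem 4.1).
- **We locate** the threshold for polynomial learning at $\eta\asymp\sqrt{\log H/H}$, with no logarithmic gap. It is the same for every fixed exploitability budget, including zero (Corollary 5.4).
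- **We determine** the exponent above the threshold up to logarithms, for a positive budget and $\eta\le c/\log^2H$. An error $H^{-\beta}$ with $0<\beta<1/2$ costs $\exp(H^{1/2-\beta+o(1)})$ hands (Corollary 6.4).

## 2 Related Work

The closest work is hindsight observability (Lee et al., 2023), which treats exact labels after every episode. Later models offer extra hindsight observations (Guo et al., 2023), partial state queries (Shi et al., 2023), or privileged information in training (Cai et al., 2024). In those models the labels are not filtered by an unknown rule. Wendland et al. (2026) study state features that are missing not at random, under identifiability assumptions on the missingness. Here the rule may depend on the whole hidden path and is never estimated.

Safety is the exploitability budget used in opponent exploitation (Ganzfried & Sandholm, 2015; Li & Huang, 2026). Anonymous (2026) and Guo (2026) study safe probing under showdown censoring on explicit trees. The former observes that a wrong nominal model biases the weights, and this paper quantifies the consequence. Bounding the relative error of a propensity follows sensitivity analysis (Tan, 2006).

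The lower bound adapts the idea of hiding a needle in approximation error from misspecified linear models (Du et al., 2020; Lattimore et al., 2020). The learner combines model elimination (Sun et al., 2019) with the comparison events of Yatracos (1985). Kwon et al. (2024) use policies assembled from segments in latent MDPs. To our knowledge the threshold, the exponent and Lemma 6.2 are new.

## 3 Preliminaries

The game is known, finite, two-player and zero-sum, with perfect recall. A hand has $H$ rounds and starts in a fixed hidden state $s_1$. In round $h$ the hero picks an action $a_h$ from a set that depends only on $h$. Chance and the opponent then produce a visible reply $o_h$ and a hidden state $s_{h+1}$. Each round has at most $S$ states, $B$ actions and $B$ replies.

A *node* is a pair $v=(h,s)$. An *edge* is a transition $e=(v,a,o,v')$, and the *path* $\omega$ lists the $H$ edges of a hand. The *record* $g$ lists the actions and replies so far. A hero plan $x$ chooses actions from the record, and we take it to be defined on every record.

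At the end the hand is shown or hidden. The payoff lies in $[-1,1]$ and is a known function of the record, the final state and this decision. The hero always sees the record, the decision and the payoff. If the hand is shown, the hero also sees $\omega$.

The exploitability of a plan is the game value minus its worst-case payoff over **all** opponent strategies. Let $X_\varepsilon$ be the set of plans with exploitability at most $\varepsilon\in[0,1]$.

**Assumption 3.1 (Finite-state play, approximately known censoring).** The opponent is fixed across independent hands.

(i) Given the past, $(o_h,s_{h+1})$ is drawn from an unknown kernel $p(\cdot\mid h,s_h,a_h)$.

(ii) The path $\omega$ is shown with an unknown probability $\pi(\omega)$ satisfying
$$(1-\eta)\bar\pi(\omega)\le\pi(\omega)\le\bar\pi(\omega).$$
The error bound $\eta$ is known. The nominal propensity $\bar\pi\in[\pi_{\min},1]$ is a known function of the record and the final state.

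The nominal model may describe heavy censoring, such as weak hands folding. The parameter $\eta$ measures only its error.

**Definition 3.2 (Safe learning).** A learner is *safe* if, given the past, its mixed plan in every hand lies in $X_\varepsilon$. It *succeeds* if it outputs a plan in $X_\varepsilon$ whose value against the opponent is within $\delta\in(0,1/2]$ of the best value in $X_\varepsilon$.

Fix $\delta$, $\varepsilon$, $\pi_{\min}>0$, $B\ge2$ and $\kappa\ge3$. Let $N^*(H,\eta)$ be the least $N$ such that every game with $S\le H^\kappa$ has a safe learner that uses $N$ hands and succeeds with probability at least $2/3$ against every opponent satisfying Assumption 3.1.

A *model* is any kernel $q$, and $P_q^x$ is its path law under $x$. For a segment $\sigma$ of consecutive edges, put $q(\sigma)=\prod_{e\in\sigma}q(e)$ and
$$\Lambda_q(\sigma)=\ln\frac{q(\sigma)}{p(\sigma)}\in[-\infty,\infty].$$
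Segments impossible under both kernels are ignored.

The letters $c,C$ denote positive absolute constants, except in statements about $N^*$, where they may depend on the fixed parameters. The size parameter is $n=\lceil C(HSB/\delta)^2\rceil$ with $C$ large. It exceeds the numbers of nodes and edges. In the upper bounds we may assume $\eta\ge1/n$, since increasing $\eta$ enlarges the opponent class. Put $\gamma=3\eta$.

## 4 A Small Propensity Error Hides an Exploit

**Theorem 4.1 (Lower bound).** *Let $H$ be sufficiently large, $K=\lfloor H/\lceil2\log_2H\rceil\rfloor$, $\eta\in(0,1)$, and let $j\ge1$ be an integer.*

*(a) If $K\ge32j^2/\eta^2$, there is a game with $B=2$, $S\le H^3$ and $\bar\pi\equiv1$ in which every learner needs at least $H^{j+1}/2$ hands to succeed with probability $2/3$ against all opponents satisfying Assumption 3.1. Every hero plan in this game has exploitability zero.*

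*(b) If $K\ge16(j+1)^3\ln(8j+8)/\eta^2$, the same holds in a game whose payoff does not depend on the decision to show.*

Taking the largest $j$ in (a) gives
$$\ln N^*(H,\eta)\ge c\,\eta\sqrt{H\ln H}\qquad\text{for }\eta\ge C\sqrt{\ln H/H}.\tag{1}$$

In (a), a hidden hand has a fixed payoff, as after a fold. In (b), hiding is like mucking after the pot is awarded. The payoffs then follow the finite-state model exactly and are always observed. Even so, learning is superpolynomial once $\eta^2H/\ln H\to\infty$.

## 5 The Polynomial Regime

The learner keeps every model that some admissible censoring rule could reconcile with its tests.

**Definition 5.1 (Closeness).** A model $q$ is *$\tau$-close under $z$* if, for every $h$,
$$(P_p^z+P_q^z)\big(|\Lambda_q(e_1\cdots e_h)|>\gamma\big)\le\tau.$$

**Lemma 5.2 (Testing).** *Let $\eta\le1/10$ and $\tau,\alpha\in(0,1/2)$. Suppose the learner can sample independent plans whose average is $z$, and plays each with probability $\lambda$. There is a test using $\mathrm{poly}(n/\tau)\ln(1/\alpha)/(\lambda\pi_{\min})^2$ trials that, with probability at least $1-\alpha$, retains $p$ and retains only models that are $\tau$-close under $z$.*

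Let $U_q(x)$ be the value of $x$ under kernel $q$ and propensity $\bar\pi$. The true value of $x$ is within $2\eta$ of $U_p(x)$. Starting with all models, the learner repeats the following stage.

1. Find $x\in X_\varepsilon$ and surviving models $q,q'$ with $|U_q(x)-U_{q'}(x)|>\delta/4$.
2. If there are none, choose a survivor $q$, output $\hat x\in\arg\max_{X_\varepsilon}U_q$, and stop.
3. Otherwise, test all survivors on a probe built from $x$.

Suppose $p$ survives and $\eta\le\delta/8$. At termination, $U_q$ is within $\delta/2$ of the true value throughout $X_\varepsilon$, so the learner succeeds. The number $U_q(\hat x)-\delta/2$ is also a valid lower certificate on the deployed value, and is within $\delta$ of the optimum. It remains to choose the probe and count the stages. The first choice is $x$ itself.

**Theorem 5.3 (Learning within any budget).** *Under Assumption 3.1, for every $\varepsilon\ge0$, $\eta\le c\delta$ and $\alpha\le1/3$, a safe learner succeeds with probability at least $1-\alpha$ using at most*
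$$n^C\,B^{C\eta^2H/\delta^2}\,\pi_{\min}^{-2}\ln(1/\alpha)\quad\text{hands}.$$

**Corollary 5.4 (Sharp threshold).** *For every fixed $\varepsilon\ge0$ and every sequence $\eta_H\in[0,1)$, the quantity $N^*(H,\eta_H)$ is bounded by a polynomial in $H$ if and only if $\eta_H=O(\sqrt{\ln H/H})$. The same holds among games whose payoff does not depend on the decision to show.*

## 6 Spliced Probes Beyond the Threshold

Theorem 5.3 has exponent $\eta^2H$, roughly the square of the exponent in (1). Its proof allows censoring to spend the whole error $\eta$ in each part of the hand separately. In reality that allowance is shared by the entire path. A rare hand that passes through many biased edges should therefore expose them.

The difficulty is that the play between those edges can cancel their biases. Cancellation requires memory. The opponent's kernel has little memory, and the next probe removes the hero's.

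**Definition 6.1 (Spliced probe).** Given a plan $x$ and an integer $J_*$, choose a set of fewer than $J_*$ cut times uniformly among such subsets of $\{2,\dots,H\}$. For each cut time $h$, play an independent auxiliary hand with $x$ and save its first $h-1$ rounds of record. The spliced plan follows $x$, but at each cut it replaces its memory by the saved record. Write $x^\sharp$ for the average spliced plan.

**Lemma 6.2 (Rigidity).** *There is an absolute constant $C_0$ with the following property. Let $1/n\le\gamma\le c$, and let $1\le J\le J_*$ and $t\ge J\ln n$ be integers. Let $\mathcal E$ be a set of edges such that a path drawn from $P_p^x$ contains at least $Jt$ of them with probability at least $n^{-2}$. Then there are distinct $e_1,\dots,e_J\in\mathcal E$ such that every model $q$ that is $n^{-40J_*}$-close under $x^\sharp$ satisfies*
$$\sum_{r=1}^J|\Lambda_q(e_r)|\le C_0\gamma\ln n.$$

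The edges are chosen before $q$, and the bound does not grow with $J$. Testing them separately would give a bound of order $\gamma J$.

**Theorem 6.3 (Learning with spliced probes).** *Under Assumption 3.1, for $\varepsilon>0$, $\eta\le c\delta/\ln^2n$ and $\alpha\le1/3$, a safe learner succeeds with probability at least $1-\alpha$ using at most*
$$n^C\exp\!\Big(\frac{C\eta\sqrt H\,\ln^2n}{\delta}\Big)\frac{\ln(1/\alpha)}{(\varepsilon\pi_{\min})^2}\quad\text{hands}.$$

**Corollary 6.4 (The exponent).** *For fixed $\varepsilon>0$, large $H$, and $C\sqrt{\ln H/H}\le\eta\le c/\ln^2H$,*
$$c\,\eta\sqrt{H\ln H}\ \le\ \ln N^*(H,\eta)\ \le\ C\,\eta\sqrt H\,\ln^2H.$$

All proofs are in Appendix A.

## A PROOFS

**Proof of Theorem 4.1.** Put $w=\lceil2\log_2H\rceil$ and $b=\eta/(2j)$. Let $G=1$ in (a) and $G=j+1$ in (b). Let $k$ be the largest odd integer at most $K/G$, so $k\ge K/(2G)$.

*The game.* The hero enters $Gk$ keys of $w$ bits, one bit per round, and receives no informative replies. Any remaining rounds are idle. On the last bit of each key, the opponent privately chooses a sign. The signs form $G$ consecutive groups of size $k$, and the score is the product of the group majorities. In (a) the payoff is the score if the hand is shown and zero otherwise. In (b) it is always the score.

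The state stores the partial key, the current group's sum, the product of completed majorities, and the last sign. For large $H$ there are at most $H^3$ states. The opponent can force payoff $-1$, so every hero plan has exploitability zero.

*The opponents.* Draw a secret list of keys uniformly. An entered key is a *match* if it equals the secret key at that position. Given the keys, the signs $\zeta_i$ are independent, with mean $b$ at matches and mean zero elsewhere. Their likelihood ratio against fair signs is
$$L=\prod_{i\text{ matched}}(1+b\zeta_i).$$

If there are more than $j$ matches, the opponent shows. Otherwise it shows with probability $(1-\eta/2)/L$. In that case
$$1-\eta/2\le(1-b)^j\le L\le(1+b)^j\le(1-\eta/2)^{-1},$$
so the show probability lies in $[1-\eta,1]$. Assumption 3.1 holds.

*Indistinguishability.* A reference opponent uses fair signs and shows with probability $1-\eta/2$. Fix entered keys with at most $j$ matches. Every shown path then has exactly the same probability under the two opponents, and hence so does hiding. This matches the whole observation law in (a).

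In (b), some group has no match. Its majority is fair and independent of the others, so the score is fair under both opponents. Subtracting the shown paths shows that the probabilities of hiding with each score also agree. In both cases the expected payoff is zero.

*Counting hands.* By Hoeffding's inequality, entering the secret has value at least $1-2Ge^{-kb^2/2}>0.72$. A successful output must therefore have more than $j$ matches with probability at least $0.22$.

For any keys chosen independently of the secret, the probability of more than $j$ matches is at most
$$\binom K{j+1}2^{-w(j+1)}\le H^{-(j+1)}.$$
Couple an $N$-hand run with a run against the reference opponent, until the first hand with more than $j$ matches. The reference run is independent of the secret. A union bound over hands and Markov's inequality for the output bound the average success probability by $(N+5)H^{-(j+1)}$. Requiring this to be at least $2/3$ gives $N\ge H^{j+1}/2$ for large $H$. □

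The upper bounds use two standard facts. The first is a Hellinger-process bound of the kind proved by Kabanov et al. (1986).

**Lemma A.1.** *Let $P,Q$ be laws of a finite sequence, with conditional laws $P_i,Q_i$ at step $i$. Put $d_i=\frac12\sum(\sqrt{P_i}-\sqrt{Q_i})^2$. For $0<y\le1$,*
$$\mathrm{TV}(P,Q)\le\sqrt{2y}+P\Big(\sum_i d_i>y\Big).$$

**Proof.** Let $\widetilde Q$ use $Q_i$ while $d_1+\dots+d_i\le y$, and $P_i$ afterwards. Backward induction shows that, with budget $y'$ remaining, the conditional Hellinger affinity is at least $1-y'$. The induction step is $(1-d)(1-y'+d)\ge1-y'$ for $0\le d\le y'$. Hence $\mathrm{TV}(P,\widetilde Q)\le\sqrt{2y}$. The laws $Q$ and $\widetilde Q$ agree on sequences with $\sum d_i\le y$. Summing $(P-Q)_+$ proves the claim. □

**Lemma A.2.** *Let $Y_i\in[0,b]$ be a finite adapted sequence, and let $\Gamma=\sum_i\mathbb E[Y_i\mid\text{past}]$. Then*
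$$P\Big(\Gamma\ge z,\ \sum_iY_i\le y\Big)\le e^{(y-0.63z)/b}.$$

**Proof.** Convexity gives $e^{-Y_i/b}\le1-0.63Y_i/b$. Iterated conditioning yields $\mathbb E\exp((0.63\Gamma-\sum Y_i)/b)\le1$. Apply Markov's inequality. □

**Proof of Lemma 5.2.** Consider the events defined by one linear inequality in the edge indicators of a path. There are at most $2^{n^2+1}$ linear threshold functions of $n$ Boolean variables (Cover, 1965). For such an event $E$ and sampled plans $z_1,\dots,z_m$, put
$$\widehat R(E)=\frac1m\sum_i\frac{\mathbf 1\{z_i\text{ played, hand shown},\ \omega_i\in E\}}{\lambda\bar\pi(\omega_i)},\qquad \widehat P_q(E)=\frac1m\sum_iP_q^{z_i}(E).$$
The mean of $\widehat R(E)$ lies in $[(1-\eta)P_p^z(E),P_p^z(E)]$. The mean of $\widehat P_q(E)$ is $P_q^z(E)$.

Let $\tau_0=\eta\tau/8$. Changing each row of $q$ by at most $\rho$ in $\ell_1$ changes any event's probability by at most $H\rho$. It therefore suffices to control a net of $(n/\tau_0)^{O(n)}$ models. Hoeffding's inequality and a union bound make all the estimates accurate to $\tau_0/2$ with the stated sample size and probability.

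Retain $q$ if, for every $E$,
$$(1-\eta)\widehat P_q(E)-\tau_0\le\widehat R(E)\le\widehat P_q(E)+\tau_0.$$
The true kernel passes. Every retained model satisfies
$$(1-\eta)P_q^z(E)\le P_p^z(E)+2\tau_0,$$
and the same inequality with $p$ and $q$ exchanged.

The event $E=\{\Lambda_q(e_1\cdots e_h)>\gamma\}$ is a threshold event, because infinite log-ratios can be replaced by sufficiently large finite weights. It satisfies $P_p^z(E)\le e^{-\gamma}P_q^z(E)$. Since $1-\eta-e^{-3\eta}\ge\eta$, both probabilities are at most $2\tau_0/\eta$. The lower tail is symmetric, and the four bounds sum to $\tau$. □

**A common observation.** Condition on all tests being correct. Whenever a stage selects $x$, some survivor $q$ has $|U_q(x)-U_p(x)|>\delta/8$. The laws of the record and final state under $p$ and $q$ then differ by more than $\delta/16$ in total variation. Put $y=\delta^2/2048$. For any sequence that determines the record and final state, Lemma A.1 gives
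$$P_p^x\Big(\sum_i d_i>y\Big)>\delta/32.\tag{2}$$
Below we bound the number of stages deterministically on this event. The learner divides $\alpha$ equally among that many tests, and outputs an equilibrium plan if it exceeds the bound or loses all models.

**Proof of Theorem 5.3.** Split the rounds into blocks of length $b=\lceil C_1\eta^2H/\delta^2\rceil$, with a possibly shorter last block. A *line* $l$ consists of a block's starting node and all its actions and replies. There are at most $D=nB^{2b}$ lines.

Let $q(l,v')$ be the sum of $q(\sigma)$ over segments that follow $l$ and end at $v'$. Let $x(l\mid g)$ be the product of the hero's action probabilities along $l$ after record $g$. Define
$$w_q^x(l)=\mathbb E_q^x\big[\mathbf 1\{\text{the starting node of }l\text{ is reached}\}\,x(l\mid g)\big].$$
Then $P_q^x(l,v')=w_q^x(l)q(l,v')$.

Call $l$ *covered* once a tested plan $x$ has $w_p^x(l)\ge\theta:=\delta y/(128D)$. Test each selected plan at tolerance $\tau=D^{-C}$. For any $[0,1]$-valued function $f$ of a prefix, closeness gives $\mathbb E_qf\le e^\gamma\mathbb E_pf+\tau$, and the same with $p,q$ exchanged. Apply this to $w(l)$ and to $P(l,v')$. For every covered line and every survivor,
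$$q(l,v')\le e^{3\gamma}p(l,v')+C\tau/\theta,$$
and symmetrically. Consequently,
$$\big(\sqrt{q(l,v')}-\sqrt{p(l,v')}\big)^2\le C\gamma^2\big(p(l,v')+q(l,v')\big)+C\tau/\theta.$$

Now view a hand as the sequence of its lines and block endpoints. Covered lines contribute at most
$$C\gamma^2\lceil H/b\rceil+CnD\tau/\theta\le y/2$$
to $\sum d_i$, when $C_1$ and the exponent in $\tau$ are large and $\eta/\delta$ is small. An uncovered line starting at the current node contributes at most $x(l\mid g)$.

If the selected plan covered no new line, the expected total contribution of uncovered lines would be at most $D\theta$. Markov's inequality would bound the probability in (2) by $2D\theta/y=\delta/64$, a contradiction. Each tested plan therefore covers a new line, and there are at most $D$ tests. Lemma 5.2 gives the bound on hands. Every plan played belongs to $X_\varepsilon$. □

**Proof of Corollary 5.4.** If $\eta_H^2H=O(\ln H)$, Theorem 5.3 applies for large $H$ and is polynomial. Otherwise $\eta_H^2K$ is unbounded. For each fixed $j$, Theorem 4.1(b) then applies for infinitely many $H$, which excludes every polynomial bound. □

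**Proof of Lemma 6.2.** Write $P=P_p^x$, call the edges of $\mathcal E$ *marks*, and put $\theta=n^{-12}$. The hypothesis implies $Jt\le H\le n$.

For a segment $\sigma$ starting at $v$, define
$$w(\sigma)=\sum_gP(\text{record }g,\text{ node }v)\,x(\sigma\mid g).$$
After a cut at the start of $\sigma$, the spliced probe supplies its actions with probability $\sum_gP(g)x(\sigma\mid g)\ge w(\sigma)$. The auxiliary hands are independent, and there are at most $n^{J_*}$ cut sets. Thus any prefix formed from $k\le J_*$ segments satisfies, for every model $q$,
$$P_q^{x^\sharp}(\sigma_1\cdots\sigma_k)\ge n^{-J_*}\prod_{i=1}^kw(\sigma_i)q(\sigma_i).\tag{3}$$

Steps 1–3 choose the edges using only $p$, $x$ and $\mathcal E$. Steps 4–5 treat an arbitrary close model.

*Step 1: a Markov chain of windows.* Cut a path after its $t$-th, $2t$-th, …, $Jt$-th mark, obtaining $J$ windows. If the hand ends first, the current window is short and later windows are empty. Let $V_r$ be the endpoint of window $r$, tagged with its layer $r$, and let $V_0$ be the root. For $v$ in layer $r-1$, let $P_v$ be the law of window $r$ given $V_{r-1}=v$.

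A transition $(v,v')$ is *heavy* if $P(V_{r-1}=v,V_r=v')\ge\theta$. Let $\mathsf M$ be the process that draws each window afresh from $P_{V_{r-1}}$. After a transition that is not heavy, it replaces the endpoint by a cemetery node and remains in the cemetery in later layers. Add a sink after layer $J$, reached from every node of that layer. Only nodes and transitions of positive $\mathsf M$-probability are considered.

Without the cemetery, each window would have the same marginal law as under $P$. Hence $\mathsf M(V_r=v)\le P(V_r=v)$ outside the cemetery, and the cemetery is entered with probability at most $Jn^2\theta\le n^{-9}$. If the last window has $t$ marks, so do all earlier ones. Therefore
$$\mathsf M(\text{all windows have }t\text{ marks, no cemetery})\ge n^{-2}-n^{-9}.\tag{4}$$

A set of nodes is *closed* if it omits the sink and contains all predecessors of its members. A path that leaves a closed set never returns. For a node $f$ other than the sink, the set $\mathrm{Anc}(f)$ of $f$ and its ancestors is closed.

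*Step 2: a flow for each window.* Draw $u_1,\dots,u_J$ independently and uniformly from $\{1,\dots,t\}$. If window $r$ has a $u_r$-th mark, call it $e_r$ and put $v=V_{r-1}$. For these realized values, define two events:

- $A_r^-$: window $r$ starts at $v$ and, after exactly $u_r-1$ marks, reaches the initial node of $e_r$ and takes its action.
- $A_r^+$: in addition, the resulting edge is $e_r$.

Write $\mathsf M^\pm=\mathsf M(\cdot\mid A_r^\pm)$. For $k\ge r$, let
$$\nu_k=\mathsf M^+(V_k\in\cdot)-\mathsf M^-(V_k\in\cdot).$$
Define a nonnegative flow $F_r$ with source $v$. Out of the source,
$$F_r(v,v')=\mathsf M^+(V_r=v')+\mathsf M^-(V_r=v').$$
Out of a node $v'$ in layer $k\ge r$,
$$F_r(v',v'')=|\nu_k(v')|\,\mathsf M(v'\to v'').$$
If the mark does not exist, put $F_r=0$.

The source emits mass 2. The chain carries $\nu_k$ to $\nu_{k+1}$, so at every other node outflow is at most inflow. Let $F_r(\partial U)$ be the flow leaving $U$. If $U'\subseteq U$ are closed and contain the source, summing inflow minus outflow over $U\setminus U'$ gives
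$$F_r(\partial U)\le F_r(\partial U')\le2.\tag{5}$$
The last inequality is the first one applied with the source's ancestor set as the smaller set. If a closed set omits the source, no flow leaves it.

*Step 3: little flow leaves any closed set.* Fix a closed set $U$. We first show
$$\mathbb E\sum_rF_r(\partial U)\le8.\tag{6}$$

Consider the flow that leaves $U$ directly from a source. Let $D_r=\{V_{r-1}\in U,V_r\notin U\}$. These events are disjoint. The $\mathsf M^+$ part has expectation at most $\mathsf M(D_r)$.

For the $\mathsf M^-$ part, let $\Gamma_r$ be the sum, over the rounds of window $r$, of the probability of a mark given the current node and action. Since $\mathsf M(A_r^+)=p(e_r)\mathsf M(A_r^-)$, averaging over $u_r$ shows that this part has expectation $\mathbb E[\Gamma_r\mathbf 1_{D_r}]/t$. A window has at most $t$ marks, so Lemma A.2 gives $\mathbb E(\Gamma_r-2t)_+\le2$. The expectation is thus at most $2\mathsf M(D_r)+2/t$. Together, the direct parts contribute at most $3+2J/t\le5$.

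For the remaining flow, let $\xi$ be the last node of $U$ visited. This part of $F_r(\partial U)$ is
$$\sum_{k\ge r}\sum_{v'\in U}|\nu_k(v')|\,\mathsf M(v'\to U^c),$$
which is at most the $\ell_1$ distance between the laws of $\xi$ under $\mathsf M^+$ and $\mathsf M^-$.

Reveal the actions and outcomes one at a time. Let $\Delta_h$ be the change in the conditional law of $\xi$ caused by the outcome of round $h$. Given its node and action, an outcome is independent of the past. The history just before the outcome $e_r$ therefore has the same law under $\mathsf M^+$ and $\mathsf M^-$. It follows that the difference between the two laws of $\xi$ is $\mathbb E[\Delta_h\mid A_r^+]$, where $h$ is the round of $e_r$.

Pinsker's inequality and the chain rule for mutual information give, as in Neyman (2013),
$$\sum_h\mathbb E\|\Delta_h\|_1^2\le2\,\mathrm{Ent}(\xi)\le6\ln n.$$
The windows contain at most $Jt$ marks. By Jensen's inequality and Cauchy–Schwarz, the expected remaining flow is at most
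$$\frac1t\,\mathbb E\sum_{h\text{ marked}}\|\Delta_h\|_1\le\frac{\sqrt{6Jt\ln n}}t<3.$$
This proves (6).

The same computation applies to the chain started at any node. After every window, the conditional expected remainder of $\sum_rF_r(\partial U)$ is therefore at most 8, and each term is at most 2. Apply Markov's inequality at successive crossings of $18,36,\dots$, as in Khas'minskii's lemma. This gives
$$\Pr\Big(\sum_rF_r(\partial U)>18k\Big)\le2^{-k}.$$
There are at most $2n^2$ ancestor sets. Except with probability $2n^{-4}$, the sum is at most $C\ln n$ for all of them.

Given $u_1,\dots,u_J$, there are at most $Jn^2$ possible events $A_r^+$. The chance of realizing one whose probability is below $n^{-6}$ is at most $n^{-3}$.

By (4), some realization avoids all these failures. Fix it, with nodes $f_0,\dots,f_J$ and marks $e_1,\dots,e_J$. The marks occur in different rounds and so are distinct. They satisfy
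$$\mathsf M(A_r^\pm)\ge n^{-6},\qquad\sum_rF_r(\partial U)\le C\ln n\quad\text{for every closed }U.\tag{7}$$
To extend the second bound from ancestor sets to a nonempty closed $U$, let $f_i$ be the last chosen node in $U$. Flows starting after $f_i$ contribute nothing. For the others, apply (5) with $U'=\mathrm{Anc}(f_i)$.

*Step 4: potentials of a close model.* Let $q$ be $n^{-40J_*}$-close under $x^\sharp$, and write $L=\Lambda_q(\sigma)$ for a window $\sigma$. For a heavy transition $(v,v')$, let $L^+(v,v')$ be the largest $z$ such that
$$P(V_{r-1}=v,\ V_r=v',\ L\ge z)\ge\theta^2.$$
Define $L^-$ as the smallest $z$ with the corresponding property for $L\le z$. The probability of making this transition with $L>L^+$ is less than $\theta^2$, and likewise with $L<L^-$. Since the transition is heavy, $L^-\le L^+$.

For a node $v$ outside the cemetery and the sink, let $M(v)$ be the largest sum of $L^+$ along a route from the root to $v$. Let $m(v)$ be the smallest sum of $L^-$. By (3), prefixes ending at $v$ with $\Lambda_q\ge M(v)$ have $P_p^{x^\sharp}$-probability at least $n^{-J_*}\theta^{2J}\ge n^{-25J_*}$. The same holds for $\Lambda_q\le m(v)$. Closeness forces
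$$-\gamma\le m(v)\le M(v)\le\gamma.$$

Define $\Phi=e^M$ and the *width* $W=M-m$. In the cemetery put $\Phi=1$ and $W=2\gamma$. At the sink put $W=4\gamma$. On a heavy transition, $M(v')\ge M(v)+L^+$ and $m(v')\le m(v)+L^-$. Hence $W$ is nondecreasing along every transition of the chain.

Call a window *regular* if its transition is heavy and $L\in[L^-,L^+]$. For such a window, the same two inequalities give $0\le M(v')-M(v)-L\le W(v')-W(v)$. Thus
$$0\le\Phi(v')-\Phi(v)e^L\le2\big(W(v')-W(v)\big).\tag{8}$$

Let $Q_v$ be the window law obtained by drawing the past as for $P_v$, and then running the window with kernel $q$. It equals $e^LP_v$ wherever $L<\infty$. Put
$$\mathrm{err}(v)=P_v(\text{irregular})+Q_v(\text{irregular}),$$
with value zero in the cemetery. We claim that in each layer
$$\sum_v\mathsf M(v)\,\mathrm{err}(v)\le Cn^{-10}.\tag{9}$$

The $P_v$ terms sum to at most $n^2(\theta+2\theta^2)$. The $Q_v$ terms with $L\le2\gamma$ sum to at most $e^{2\gamma}$ times that. For the rest, attach a window with $L>2\gamma$ to the prefixes above with $\Lambda_q\ge M(v)\ge-\gamma$. The concatenation has $\Lambda_q>\gamma$. Also $\mathsf M(v)Q_v(\sigma)\le w(\sigma)q(\sigma)$. Summing (3) over the possible ending rounds gives
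$$e^{-\gamma}n^{-25J_*}\,\mathsf M(v)Q_v(L>2\gamma)\le Hn^{-40J_*}.$$
Summing over $v$ completes (9).

*Step 5: bias is bounded by the growth of the width.* Let $v$ be a node of layer $r-1$ outside the cemetery, and let $A$ be an event of window $r$. By (8),
$$\Big|\Phi(v)Q_v(A)-\mathbb E_v[\Phi(V_r);A]\Big|\le2\,\mathbb E_v[W(V_r)-W(v);A]+2\,\mathrm{err}(v),\tag{10}$$
where $\mathbb E_v$ refers to $\mathsf M$ started at $v$.

For the chosen mark $e_r$, take $v=f_{r-1}$ and put
$$R^\pm=\Phi(v)\frac{Q_v(A_r^\pm)}{P_v(A_r^\pm)}.$$
The two events differ only by the outcome $e_r$, so $R^+/R^-=q(e_r)/p(e_r)$. By (7), (9) and (10),
$$\big|R^\pm-\mathbb E^\pm\Phi(V_r)\big|\le2\,\mathbb E^\pm[W(V_r)-W(v)]+Cn^{-4},$$
where $\mathbb E^\pm$ refers to $\mathsf M^\pm$. In particular $R^\pm\ge1/2$, and so $|\Lambda_q(e_r)|\le2|R^+-R^-|$.

The difference between the two expectations of $\Phi$ is $\langle\nu_r,\Phi\rangle$. For $r\le k<J$, apply (10) with $A$ the whole space. Since $|\nu_k|\le n^6\mathsf M(V_k\in\cdot)$,
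$$\big|\langle\nu_k,\Phi\rangle-\langle\nu_{k+1},\Phi\rangle\big|\le2\sum_{v'}|\nu_k(v')|\,\mathbb E_{v'}[W(V_{k+1})-W(v')]+Cn^{-4}.$$
In the last layer, $\nu_J$ has total mass zero and $|\Phi-1|\le2\gamma\le4\gamma-W$. Therefore $|\langle\nu_J,\Phi\rangle|\le\sum_{v'}|\nu_J(v')|(4\gamma-W(v'))$. Adding these estimates yields
$$|\Lambda_q(e_r)|\le C\sum_{(v,v')}F_r(v,v')\big(W(v')-W(v)\big)+Cn^{-3}.$$

Because $W$ is nondecreasing, $\{W\le z\}$ is closed for $0\le z<4\gamma$. Summing over $r$ and using (7),
$$\sum_r|\Lambda_q(e_r)|\le C\int_0^{4\gamma}\sum_rF_r\big(\partial\{W\le z\}\big)\,dz+Cn^{-2}\le C_0\gamma\ln n.\qquad\square$$

**Proof of Theorem 6.3.** With $y$ as in (2), put
$$a_0=\sqrt{y/H},\qquad J_*=\lfloor C_0\gamma\ln n/a_0\rfloor+1.$$
Test each selected $x$ on $x^\sharp$ at tolerance $n^{-40J_*}$. The auxiliary hands use $x\in X_\varepsilon$. Play the spliced plan with probability $\varepsilon/2$, and an equilibrium plan otherwise. Exploitability is convex and at most 2, so every hand is safe.

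Call a node–action pair *covered* once a tested plan visits it with probability at least $n^{-12}$. At most $n$ stages cover a new pair. Consider any other stage, with plan $x$ and a survivor $q$ satisfying (2).

The empty cut set has probability at least $n^{-J_*}$. Thus $q$ is $n^{-39}$-close under every previously tested plan. The plan that covered a pair reaches it through a prefix with $|\Lambda_q|\le\gamma$ with probability at least $n^{-12}/4$ under both kernels. A following edge with $|\Lambda_q(e)|>2\gamma$ produces a prefix with $|\Lambda_q|>\gamma$. Such edges therefore have conditional probability at most $Cn^{-27}$ under either kernel.

Put $Y_h=\Lambda_q(e_h)^2\,\mathbf 1\{a_0<|\Lambda_q(e_h)|\le2\gamma\}$. We have $(e^{z/2}-1)^2\le z^2/2$ for $|z|\le1$. At a covered pair, the outcome of round $h$ consequently has
$$d_h\le\tfrac14a_0^2+\tfrac14\mathbb E_p[Y_h\mid\text{past and action}]+Cn^{-27}.$$
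The hero's choices contribute zero to $\sum d_i$.

The plan $x$ visits an uncovered pair with probability at most $n^{-11}$. On all other paths, $\sum d_h>y$ forces the conditional means of the $Y_h$ to sum to at least $2y$. Combining (2) with Lemma A.2 gives
$$P_p^x\Big(\sum_hY_h>y\Big)\ge\frac\delta{32}-n^{-11}-e^{-y/(16\gamma^2)}\ge\frac\delta{64}.$$

There are $O(\ln n)$ levels $a=2^ka_0<2\gamma$ with $k\ge0$, and
$$Y_h\le\sum_a4a^2\,\mathbf 1\{|\Lambda_q(e_h)|>a\}.$$
Hence, for some level $a$, with probability at least $n^{-2}$ the path contains at least $c\delta^2/(a^2\ln n)$ edges of
$$\mathcal E=\{e:|\Lambda_q(e)|>a\}.$$

Take $J=\lfloor C_0\gamma\ln n/a\rfloor+1\le J_*$ and $t=\lceil J\ln n\rceil$. Since $a<2\gamma$, we have $Jt\le C\gamma^2\ln^3n/a^2$. With a small enough constant in the hypothesis on $\eta$, this is at most the preceding count. Lemma 6.2 supplies a set $T\subseteq\mathcal E$ of $J$ edges.

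Every model that passes this stage's test has total absolute log-ratio at most $C_0\gamma\ln n$ on $T$. In contrast,
$$\sum_{e\in T}|\Lambda_q(e)|>Ja>C_0\gamma\ln n.$$
Since $q$ passed all earlier tests, no earlier stage supplied the same set $T$. The number of tests is therefore at most $n+(n+1)^{J_*}$.

By Lemma 5.2, each test uses $n^{O(J_*)}\ln(1/\alpha)/(\varepsilon\pi_{\min})^2$ trials of at most $J_*$ hands. Finally, $J_*\le1+C\eta\sqrt H\ln n/\delta$. □

**Proof of Corollary 6.4.** With the parameters of $N^*$ fixed, $\ln n=O(\ln H)$. Combine (1) with Theorem 6.3. □

## B CONCLUSION

Against a finite-state opponent, the accuracy of the censoring model decides whether showdown records can be used with polynomially many hands. Under Assumption 3.1, with polynomially many states, bounded action and reply sets, and the other parameters fixed, the tolerable relative error is of order $\sqrt{\log H/H}$. Beyond it, deployment values remain identified, but learning a good deployment takes superpolynomially many hands in the worst case.

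The exponent is determined up to logarithms only for a positive exploitability budget and $\eta\le c/\log^2H$. It remains open for budget zero, for larger errors, and within the subclass where showing does not affect the payoff. No efficient implementation of the learners is claimed.
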